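# The price of unequal clusters for convex classification of a high-dimensional Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Gaussian clusters of equal size, ridge-regularized convex classification approaches the Bayes-optimal error at every ratio $\alpha=n/d$ of samples to dimensions. We ask whether some choice of loss preserves this property when the sizes differ, and prove that none does. We characterize the smallest error over all calibrated convex margin losses and all ridge strengths. Under an explicit condition, which holds at small imbalance, we find the optimal loss in closed form. We then compute the learning curve of the best loss when the noise variance $\Delta$ is small. For any fixed imbalance, coming within a factor $1+o(1)$ of the Bayes-optimal error takes $\alpha=e^{(1+o(1))/(2\Delta)}$, whereas a plug-in rule only needs $\alpha\to\infty$. Below this scale the optimal losses are not monotone, and we determine how much is lost by the best monotone one.

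## I. Introduction

A linear classifier is usually trained by minimizing a convex function of the margins, with a ridge penalty on the weights and no penalty on the bias. We study the limits of this procedure in the model of Mignacco, Krzakala, Lu and Zdeborová [1]. The data are

$$
\mathbf x_i=y_i\frac{\mathbf v^*}{\sqrt d}+\sqrt\Delta\,\mathbf z_i,\qquad i=1,\dots,n,
$$

where $\mathbf v^*,\mathbf z_i\sim\mathcal N(0,\mathbf I_d)$ and $y_i\in\{\pm1\}$ are independent, and $\mathbb P(y_i=1)=\rho$. The classifier $\operatorname{sign}(\mathbf x^\top\mathbf w/\sqrt d+b)$ is obtained by minimizing

$$
\sum_{i=1}^n\ell\Big(y_i\big(\mathbf x_i^\top\mathbf w/\sqrt d+b\big)\Big)+\frac\lambda2\|\mathbf w\|^2. \tag{1}
$$

We let $n,d\to\infty$ with $n/d\to\alpha$. The loss $\ell$ and the strength $\lambda>0$ may depend on $(\alpha,\Delta,\rho)$, and are held fixed in this limit.

At $\rho=1/2$, it is shown in [1] that the error tends to the Bayes-optimal one as $\lambda\to\infty$. At $\rho\ne1/2$, the authors evaluate their equations numerically for the square, logistic and hinge losses, and find a gap. We ask whether a better loss can close this gap and, if not, how small it can be made.

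**Contributions and related work.** For equal clusters and no bias, the square loss is known to be optimal [2, 3]. For unequal clusters, a replica calculation [4] finds that the square loss reaches the Bayes-optimal error if the bias is fixed externally instead of learned. Precise asymptotics are also available for imbalanced logistic regression and support vector machines, including corrections by class-dependent margins or weights [5, 6, 7]. To our knowledge, the optimum over the loss in (1) has not been determined for any $\rho\neq1/2$.

Our first contribution is a variational formula for this optimum. It yields a strict gap that is uniform over losses, an explicit optimal loss, and the slope of a cusp at $\rho=1/2$. The method of optimizing over proximal maps and then reconstructing the loss comes from work on optimal M-estimation [8, 9, 10]. Here the learned bias adds a constraint that ties the direction of the classifier to its threshold.

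Our main contribution is the solution of the variational problem at low noise. Two classical facts are relevant. Logistic regression is much less efficient than normal discriminant analysis for well-separated classes [11]. Least squares finds the discriminant direction, but gives a different intercept when the class sizes differ [12, Sec. 4.3]. We show that these are the two ends of a trade-off that binds every admissible convex loss, and we compute the trade-off exactly.

## II. Main theoretical results

By symmetry we take $1/2<\rho<1$, and write

$$
\delta=2\rho-1,\qquad L=\operatorname{artanh}\delta,\qquad K=\frac{\delta}{1-\delta^2}>L,\qquad s=\Delta^{-1/2}.
$$

Let $f$ and $Q$ be the standard Gaussian density and tail function. A classifier with $m=\mathbf w^\top\mathbf v^*/d$ and $q=\|\mathbf w\|^2/d$ has test error

$$
\mathcal E(a,\beta)=\rho\,Q(a+\beta)+(1-\rho)\,Q(a-\beta),\qquad a=\frac m{\sqrt{\Delta q}},\quad\beta=\frac b{\sqrt{\Delta q}}.
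$$

This is strictly decreasing in $a$. For $a>0$, it is minimized over $\beta$ at $L/a$. Define

$$
a(M)=\sqrt{\frac{\alpha}{\Delta(\alpha+\Delta M)}}.
$$

The Bayes-optimal error is $\varepsilon_{\rm BO}(\alpha)=\min_\beta\mathcal E(a(1),\beta)$ [1, Sec. II B]. Replacing $a(1)$ by $a(M)$ has the same effect as dividing $\alpha$ by $M$.

### A. Performance of the best convex loss

Call a convex function $\ell:\mathbb R\to\mathbb R$ *admissible* if $\ell'(0)$ exists and is negative, and

$$
\ell_0(b):=\rho\,\ell(b)+(1-\rho)\,\ell(-b)\to\infty\quad\text{as }|b|\to\infty .
$$

The first condition is classification calibration [13]. The second keeps the bias finite, and follows from the first if $\ell$ is bounded below. The square, logistic, hinge and exponential losses are admissible.

For $\beta>0$, let $X=y\beta+Z$, where $y$ is a label and $Z\sim\mathcal N(0,1)$ is independent of it. A *profile* is a pair $(\beta,\psi)$, with $\psi$ nonincreasing and Lipschitz, such that

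$$
\mathbb E\,\psi(X)=1,\qquad\mathbb E[y\,\psi(X)]=0. \tag{2}
$$

To a profile we attach $M=\mathbb E\,\psi(X)^2$, $a=a(M)$ and $\kappa=\Delta a/\alpha$. It is *feasible* if

$$
\kappa\operatorname{Lip}(\psi)\le1,\qquad\Delta a\,\mathbb E|\psi'(X)|<1, \tag{3}
$$

and *strictly feasible* if both inequalities are strict.

**Theorem 1 (Variational formula).** *For admissible $\ell$ and $\lambda>0$, the test error of (1) converges in probability to a constant $\varepsilon(\ell,\lambda)$. Moreover:*

1. *Either $\varepsilon(\ell,\lambda)=1-\rho$, or $\varepsilon(\ell,\lambda)=\mathcal E(a,\beta)$ for a feasible profile. This profile has $\psi\ge0$ if $\ell$ is nonincreasing.*
2. *For every strictly feasible profile, the error $\mathcal E(a,\beta)$ is attained by the admissible loss and the ridge strength defined by*
$$
\ell'\big(a+x+\kappa\psi(x)\big)=-\kappa\psi(x),\qquad\lambda=\Delta\big(1-\Delta a\,\mathbb E|\psi'(X)|\big). \tag{4}
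$$
3. *The optimal error $\varepsilon^*:=\inf_{\ell,\lambda}\varepsilon(\ell,\lambda)$ is the infimum of $\mathcal E(a,\beta)$ over feasible profiles.*

### B. Optimal loss and Bayes-optimal error

Define

$$
T(x)=\tanh(\beta x+L),\qquad\nu_\beta=\operatorname{Var}T(X),\qquad M_\beta=1+\delta^2/\nu_\beta .
$$

**Theorem 2 (Strict gap and optimal loss).** *For all $\alpha,\Delta>0$,*

$$
\varepsilon^*\ \ge\ \min_{\beta>0}\mathcal E\big(a(M_\beta),\beta\big)\ >\ \varepsilon_{\rm BO}\big(4\rho(1-\rho)\alpha\big)\ >\ \varepsilon_{\rm BO}(\alpha). \tag{5}
$$

*Suppose that a minimizer $\beta$, with $a=a(M_\beta)$, satisfies*

$$
\Delta a\,\delta\beta\,\max\{1/\alpha,\ 1-\delta^2-\nu_\beta\}<\nu_\beta. \tag{6}
$$

*Then the first inequality in (5) is an equality. It is attained by (4) with $\psi=M_\beta-\delta T/\nu_\beta$, that is, by the loss with Moreau envelope*

$$
\min_v\Big\{\ell(v)+\frac{(v-h)^2}2\Big\}=\frac{\kappa\delta}{\beta\nu_\beta}\log\cosh\big(\beta(h-a)+L\big)-\kappa M_\beta h .
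$$

**Theorem 3 (Cusp at equal sizes).** *Fix $\alpha$ and $\Delta$. Condition (6) holds for all sufficiently small $\delta>0$, and*

$$
\varepsilon^*-\varepsilon_{\rm BO}=\frac{\sqrt\alpha}{\alpha+\Delta}\,f\big(a(1)\big)\,\delta+o(\delta).
$$

*The optimally regularized square loss has the same expansion.*

### C. Learning curves at low noise

Now fix $\rho$ and let $\Delta\to0$, with $\alpha=\alpha(\Delta)$ bounded away from zero. This limit is taken after $d\to\infty$. Since the errors tend to zero, we study their ratio to $\varepsilon_{\rm BO}=\varepsilon_{\rm BO}(\alpha)$. Set

$$
K_\tau=\frac{\operatorname{artanh}\delta-\operatorname{artanh}((1-\tau)\delta)}{\tau}\qquad(0<\tau\le1),
$$

with $K_0=K$ and $K_\tau=L$ for $\tau\geq1$. This is the average of $\delta/(1-u^2\delta^2)$ over $u\in[1-\tau,1]$, so it decreases continuously and strictly from $K$ to $L$ on $[0,1]$.

**Theorem 4 (The best convex loss).**

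*(a) If $\alpha\Delta\to0$, then*
$$
\log\frac{\varepsilon^*}{\varepsilon_{\rm BO}}\sim\frac32\Big(\frac{K^2}{\alpha\Delta}\Big)^{1/3}.
$$

*(b) If $\alpha\Delta\to A\in(0,\infty)$, then*
$$
\frac{\varepsilon^*}{\varepsilon_{\rm BO}}\to\min_{k\ge K}\ e^{K^2/(2Ak^2)}\cosh(k-L).
$$

*(c) If $\alpha\Delta\to\infty$ and $2\Delta\log\alpha\to\tau^2$, with $\tau\in[0,\infty]$, then*
$$
\frac{\varepsilon^*}{\varepsilon_{\rm BO}}\to\cosh(K_\tau-L).
$$

*The optimally regularized square loss attains these asymptotics in (a), in (b), and in (c) when $\tau=0$.*

Let $\varepsilon^\downarrow$ be the infimum of $\varepsilon(\ell,\lambda)$ over $\lambda>0$ and nonincreasing admissible $\ell$.

**Theorem 5 (The best monotone loss).** *Suppose that $2\Delta\log\alpha\to\tau^2$, with $\tau\in[0,\infty]$. Then*

$$
\log\frac{\varepsilon^\downarrow}{\varepsilon_{\rm BO}}\sim\frac{L}{\sqrt{\Delta\log(\alpha^2/\Delta)}}\quad\text{if }\tau=0,\qquad
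\frac{\varepsilon^\downarrow}{\varepsilon_{\rm BO}}\to\cosh\Big(\frac L{\min(\tau,1)}-L\Big)\quad\text{if }\tau>0.
$$

## III. Proof sketches

This section explains the mechanism and states the lemmas. Complete proofs are in the appendices. We write $\mathbb E_\pm$ for expectation given $y=\pm1$.

### A. From losses to profiles

A minimizer of (1) is a weighted sum of the vectors $y_i\mathbf x_i$. The value $\psi(X)$ represents the normalized weight of a sample whose leave-one-out margin is $a+X$. Uneven weights reduce the effective sample size by the factor $M$. Convexity of $\ell$ gives the monotonicity of $\psi$ and the first condition in (3). Positivity of $\lambda$ gives the second.

Stationarity in $b$ forces the two classes to carry the same total weight. Indeed, (2) is equivalent to $\mathbb E_\pm\psi=1/(1\pm\delta)$. Hence

$$
2K=\mathbb E_-\psi-\mathbb E_+\psi=\int|\psi'(x)|\,D(x)\,dx,\qquad D(x):=\int_{-\beta}^{\beta}f(x+u)\,du. \tag{7}
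$$

The margins of the two classes differ only by the shift $2\beta$. A small bias therefore requires a steep profile.

The simplest example is the *linear profile*

$$
\psi(x)=1-\frac K\beta(x-\delta\beta),\qquad M=\frac1{1-\delta^2}+\frac{K^2}{\beta^2}. \tag{8}
$$

Since $\Delta a<1/s$, it is strictly feasible whenever $K/(s\beta)<\min(1,\alpha)$. Its loss (4) is quadratic, and becomes the square loss after rescaling $(\mathbf w,b)$ and $\lambda$.

### B. Why convexity costs exponentially many samples

At low noise the error depends on two numbers, $M/\alpha$ and $s\beta$.

**Lemma 1.** *In the setting of Section II C, let $M\ge1$ and $\beta>0$ depend on $\Delta$. Put $a=a(M)$ and $\Gamma=\mathcal E(a,\beta)/\varepsilon_{\rm BO}$.*

*(i) If $\log\Gamma=o(s^2)$, or if $M/\alpha+s\beta=o(s^2)$, then $a/s\to1$ and*
$$
\log\Gamma=(1+o(1))\Big(\frac M{2\alpha}+s\beta\Big)+O(1).
$$

*(ii) If $\alpha\to\infty$, $M/\alpha\to j<\infty$ and $s\beta\to k<\infty$, then $\Gamma\to e^{j/2}\cosh(k-L)$.*

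The ideal value is $k=L$, but the linear profile only reaches $k\ge K$. To do better under (3), part of the slope of $\psi$ must lie at distance of order $s$ from the center of the margin distribution. Few samples are found there, so their weights must be exponentially large.

**Lemma 2 (Obstructions).** *Consider a sequence of profiles with $\delta$ fixed.*

*(i) Suppose they are feasible, with $s\to\infty$, $a/s\to1$ and $s\beta\to k<\infty$. If $2\log M\le(\tau^2+o(1))s^2$ for some $\tau\in[0,1)$, then $k\ge K_\tau$.*

*(ii) If $\psi\ge0$ and $\beta\to0$, then $\liminf2\beta^2\log M\ge L^2$.*

Both bounds are attained by placing all the slope near one point. Let $\chi(z)=K(\coth z-\delta)$, which is strictly decreasing for $z>0$. The subtraction formula for $\tanh$ gives

$$
\chi(tK_t)=1/t\quad(0<t\le1),\qquad\text{and in particular }\chi(L)=1. \tag{9}
$$

**Lemma 3 (Ramps).** *Fix $z>0$ and let $R\to\infty$. There are profiles with $\beta=z/R$ such that*

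$$
\mathbb E|\psi'(X)|\sim R\chi(z),\qquad\min\psi\to1-\chi(z),\qquad M+\operatorname{Lip}(\psi)=O\big(R^3e^{R^2/2}\big).
$$

## IV. Consequences of the formulas

**Sample complexity.** Applying Theorem 4 along subsequences shows that, in the setting of Section II C,

$$
\varepsilon^*/\varepsilon_{\rm BO}\to1\quad\Longleftrightarrow\quad\liminf\,2\Delta\log\alpha\ge1.
$$

The exponent is the same for every $\rho\ne1/2$, while at $\rho=1/2$ the ratio equals one for all $\alpha$. For comparison, the difference of the two empirical class means has $a=a(1/(1-\delta^2))$. With a tuned threshold, its error is $\varepsilon_{\rm BO}(4\rho(1-\rho)\alpha)$. It therefore beats every admissible loss by (5), and its ratio tends to one whenever $\alpha\to\infty$, by Lemma 1.

**A long plateau.** Throughout the range $1/\Delta\ll\alpha\le e^{o(1/\Delta)}$, the best ratio stays at $\cosh(K-L)$. This is about $1.03$, $1.70$ and $13.1$ when the smaller cluster holds $20\%$, $10\%$ and $5\%$ of the data.

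**Separability.** The linear separability threshold of [1, Prop. 2] is

$$
\alpha^*=\max_{0\le r\le1,\ b}\ \frac{1-r^2}{\mathbb E(Z-rs+yb)_+^2}.
$$

The denominator is at least $(1-\rho)\mathbb E(Z-s)_+^2$. Together with the choice $r=1-s^{-2}$, $b=0$, this gives $2\Delta\log\alpha^*\to1$. On the exponential scale, the best convex loss thus becomes Bayes-optimal exactly when the data stop being separable.

**The shape of the loss.** For $0<\tau<1$, the losses constructed in the proof of Theorem 4 fall with a steep constant slope and then rise with a gentle one. They are rounded versions of the pinball loss, which was proposed for classification in [14]. The rising part is necessary, because $L/\tau>K_\tau$. At fixed $\alpha$ the difference is larger. The logarithm of the ratio has order $\Delta^{-1/3}$ for the tuned square loss, and at least order $(\Delta\log(1/\Delta))^{-1/2}$ for the tuned logistic and hinge losses.

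**Scope.** These bounds concern one loss shared by both classes, with a freely learned bias. They quantify what can be gained by leaving this family, for instance by refitting the threshold. When (6) fails at fixed $\Delta$, Theorem 1 remains exact, but we have no closed form for the optimal loss.

## References

[1] F. Mignacco, F. Krzakala, Y. M. Lu, L. Zdeborová, *The role of regularization in classification of high-dimensional noisy Gaussian mixture*, arXiv:2002.11544.

[2] X. Mai, Z. Liao, *High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss*, arXiv:1905.13742.

[3] H. Taheri, R. Pedarsani, C. Thrampoulidis, *Optimality of least-squares for classification in Gaussian-mixture models*, ISIT (2020).

[4] C. Baldassi, E. M. Malatesta, M. Negri, R. Zecchina, *Wide flat minima and optimal generalization in classifying high-dimensional Gaussian mixtures*, J. Stat. Mech. (2020), arXiv:2010.14761.

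[5] G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis, *Label-imbalanced and group-sensitive classification under overparameterization*, NeurIPS (2021).

[6] J. Lyu, K. Zhou, Y. Zhong, *A statistical theory of overfitting for imbalanced classification*, arXiv:2502.11323.

[7] N. Stromberg, C. Thrampoulidis, L. Sankar, *Thumb on the scale: optimal loss weighting in last layer retraining*, arXiv:2506.20025.

[8] D. Bean, P. J. Bickel, N. El Karoui, B. Yu, *Optimal M-estimation in high-dimensional regression*, PNAS 110 (2013).

[9] M. Advani, S. Ganguli, *Statistical mechanics of optimal convex inference in high dimensions*, Phys. Rev. X 6 (2016).

[10] H. Taheri, R. Pedarsani, C. Thrampoulidis, *Fundamental limits of ridge-regularized empirical risk minimization in high dimensions*, AISTATS (2021).

[11] B. Efron, *The efficiency of logistic regression compared to normal discriminant analysis*, JASA 70 (1975).

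[12] T. Hastie, R. Tibshirani, J. Friedman, *The Elements of Statistical Learning*, 2nd ed., Springer (2009).

[13] P. L. Bartlett, M. I. Jordan, J. D. McAuliffe, *Convexity, classification, and risk bounds*, JASA 101 (2006).

[14] X. Huang, L. Shi, J. A. K. Suykens, *Support vector machine classifier with pinball loss*, IEEE TPAMI 36 (2014).

[15] C. Thrampoulidis, S. Oymak, B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).

[16] L. Miolane, A. Montanari, *The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning*, Ann. Statist. 49 (2021).

## Appendix A. Derivation of the variational formula

The stationarity equations below are those of [1], written in an $L^2$ form similar to that of [6]. We include a convergence proof because we need every admissible loss, including nonsmooth ones for which the weights may collapse to zero.

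Put $\mu=\lambda/\Delta$ and decompose $\sqrt{\Delta/d}\,\mathbf w=\theta\,\mathbf v^*/\|\mathbf v^*\|+\omega$, where $\omega\perp\mathbf v^*$ and $r=\|\omega\|$. Divided by $d$, the objective (1) becomes

$$
F_d=\frac1d\sum_i\ell\big((s_d+g_i)\theta+(G\omega)_i+y_ib\big)+\frac\mu2(\theta^2+r^2).
$$

Here $s_d=\|\mathbf v^*\|/\sqrt{d\Delta}\to s$. The $g_i$ and the entries of $G\in\mathbb R^{n\times(d-1)}$ are independent standard Gaussians, independent of the labels and of $\mathbf v^*$. With $\sigma^2=\theta^2+r^2$, the test error is $\mathcal E(s_d\theta/\sigma,b/\sigma)$.

### 1. The limit problem

Let $y,g,g'$ be independent, with $g,g'$ standard Gaussian, and put $H=(s+g)\theta+rg'+yb$. Consider the convex problem

$$
F_*=\min\Big\{\alpha\,\mathbb E\ell(V)+\frac\mu2(\theta^2+r^2)\ :\ \sqrt\alpha\,\|V-H\|_2\le r\Big\}, \tag{A1}
$$

over $(\theta,r,b)\in\mathbb R^3$ and square-integrable functions $V$ of $(y,g,g')$.

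Choose $B>0$ such that $\ell$ is differentiable at $\pm B$ and $\ell_0'(-B)<0<\ell_0'(B)$. The tangent lines to $\ell$ at $\pm yB$ show that, on the constraint set,

$$
\mathbb E\ell(V)\ge\ell_0(\pm B)+\ell_0'(\pm B)(b\mp B)-C(|\theta|+r).
$$

The objective is thus coercive. It is also convex and lower semicontinuous, so a minimizer exists.

Slater's condition holds at $\theta=b=0$, $r=1$, with $V$ a bounded truncation of $g'$. Hence a point of the constraint set is a minimizer if and only if there are $\eta\ge0$ and $U\in L^2$, with $-U\in\partial\ell(V)$ almost surely, such that

$$
\begin{gathered}
\mathbb E[yU]=0,\qquad\mu\theta=\alpha\mathbb E[(s+g)U],\qquad\mu r=\alpha\mathbb E[g'U]+\eta,\\
\sqrt\alpha\,U\in\eta\,\partial\|\cdot\|_2(V-H),\qquad\eta\big(\sqrt\alpha\|V-H\|_2-r\big)=0.
\end{gathered}\tag{A2}
$$

The second line gives $\sqrt\alpha\|U\|_2\le\eta$ and $\alpha\mathbb E[U(V-H)]=\eta r$. Combining this with the first line and the monotonicity of $\partial\ell$, we obtain

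$$
\mu\sigma^2=\alpha\,\mathbb E[UV]\le-\alpha\,\ell'(0)\,\mathbb EV. \tag{A3}
$$

Call the minimizer *degenerate* if $\sigma=0$. In that case $F_*=\alpha\min\ell_0$. The set $\arg\min\ell_0$ is a compact subset of $(0,\infty)$, since $\ell_0'(0)=\delta\ell'(0)<0$.

### 2. A nondegenerate minimizer gives a feasible profile

Suppose $\sigma>0$. Then $\eta>0$, since otherwise $U=0$ and $\theta=r=0$. Also $r>0$. Otherwise $V=H$ would have a density and be independent of $g'$, so $U=-\ell'(V)$ would be independent of $g'$, forcing $\eta=0$.

With $\gamma=r/\eta$, (A2) now gives $V-H=\gamma U$, that is, $V=\operatorname{prox}_{\gamma\ell}(H)$. Set $a=s\theta/\sigma$ and $\beta=b/\sigma$, so that $H=\sigma(a+X)$ with $Z=(\theta g+rg')/\sigma$. Proximal maps are nondecreasing and 1-Lipschitz. Therefore $V-H=\sigma\varphi(X)$, with $\varphi$ nonincreasing and 1-Lipschitz.

Gaussian integration by parts gives $\gamma\mathbb E[gU]=\theta\,\mathbb E\varphi'$ and $\gamma\mathbb E[g'U]=r\,\mathbb E\varphi'$. Thus (A2) becomes

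$$
\mathbb E[y\varphi]=0,\qquad\mu\gamma=1-\alpha\mathbb E|\varphi'|,\qquad\kappa:=\mathbb E\varphi=\frac{\Delta a}\alpha,\qquad\alpha\mathbb E\varphi^2=1-\Delta a^2. \tag{A4}
$$

The function $\varphi$ is nonzero and $\mathbb E[y\varphi]=0$, so it is nonconstant. Hence $\mathbb E_-\varphi-\mathbb E_+\varphi=2K\kappa$ has the sign of $\beta$, and $a,\beta,\kappa$ have a common sign. By (A3), $\mathbb EV=\sigma(a+\delta\beta+\kappa)>0$, so all three are positive.

Put $\psi=\varphi/\kappa$. Then (2) and (3) hold, and the last equation of (A4) reads $a=a(M)$. If $\ell$ is nonincreasing, then $U\ge0$ and so $\psi\ge0$.

### 3. Convergence

We use the convex Gaussian min-max theorem, which builds on Gordon's inequality [15, 16]. Let $(\omega,\zeta)$ and $u$ range over compact sets, let $\Psi$ be continuous, and define

$$
\Phi=\min_{\omega,\zeta}\max_u\{u^\top G\omega+\Psi(\omega,\zeta,u)\}.
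$$

Define $\Phi'$ by replacing $u^\top G\omega$ with $\|\omega\|u^\top\mathbf g'+\|u\|\mathbf h^\top\omega$, for independent standard Gaussian vectors $\mathbf g',\mathbf h$. Then $\mathbb P(\Phi<c)\le2\mathbb P(\Phi'\le c)$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(\Phi>c)\le2\mathbb P(\Phi'\ge c)$.

Condition on the labels, the $g_i$ and $\mathbf v^*$, take $\zeta=(\theta,b)$, and express $\ell$ through its conjugate $\ell^*$. Restrict each $u_i$ to compact intervals increasing to the range of $\partial\ell$. Increasing limits of continuous functions commute with minimization over a compact set, so both comparisons pass to the limit. The auxiliary objective is

$$
F_d'=\frac\mu2(\theta^2+r^2)+\frac1d\sup_u\Big\{\sum_i\big(u_iH_i-\ell^*(u_i)\big)+\|u\|\,\mathbf h^\top\omega\Big\},
$$

where the index $i$ denotes evaluation at $(y_i,g_i,g_i')$.

Fix a solution of (A2), with parameters $(\theta_*,r_*,b_*)$. Let $S$ consist of this point if it is nondegenerate, and let $S=\{(0,0)\}\times\arg\min\ell_0$ otherwise. We work on $\mathcal C=\{|\theta|,r,|b|\le B'\}$, with $B'$ large.

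*Upper bound.* Mixing the minimizer with the Slater point gives a point that satisfies the constraint of (A1) strictly and has value below $F_*+\epsilon$. At this point take $\omega=-r\mathbf h/\|\mathbf h\|$. With probability tending to one, $\sum_i(V_i-H_i)^2\le r^2\|\mathbf h\|^2$, and the supremum in $F_d'$ is then at most $\sum_i\ell(V_i)$. Hence $\min_{\mathcal C}F_d\le F_*+o_P(1)$.

*Lower bound.* We use $\mathbf h^\top\omega\ge-r\|\mathbf h\|$ and the law of large numbers to obtain continuous lower bounds on $F_d'$. Each holds uniformly on $\mathcal C$, up to $o_P(1)$.

First take $u_i=-U_i$. Using $\ell^*(-U)=-UV-\ell(V)$, (A2) and the equality in (A3), we get the bound

$$
F_*+\frac\mu2\big[(\theta-\theta_*)^2+(r-r_*)^2\big].
$$

In the nondegenerate case, use also $r\|\mathbf h\|\|u\|\le\gamma\|u\|^2/2+r^2\|\mathbf h\|^2/(2\gamma)$. With $e_\gamma(h)=\min_v\{\ell(v)+(v-h)^2/(2\gamma)\}$, this gives the bound

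$$
\alpha\,\mathbb Ee_\gamma(H)-\frac{r^2}{2\gamma}+\frac\mu2(\theta^2+r^2).
$$

At $(\theta_*,r_*,b_*)$ it equals $F_*$, and its derivative in $b$ is $-\alpha\mathbb E[yU]=0$. At $(\theta_*,r_*)$ it is strictly convex in $b$, because $e_\gamma$ is convex and not affine, and $H$ has a positive density given $y$.

In the degenerate case, for any $b_0$, take $u_i\in\partial\ell(y_ib_0)$ depending only on $y_i$. The resulting bound equals $\alpha\ell_0(b_0)$ at $(0,0,b_0)$.

At every point outside $S$, one of these bounds therefore exceeds $F_*$. Remove any open neighborhood of $S$ from $\mathcal C$. By a finite cover and the first comparison inequality, there is $c>0$ such that $F_d\ge F_*+c$ on what remains, with probability tending to one.

All minimizers over $\mathcal C$ thus approach $S$. They are interior to $\mathcal C$, so by convexity they are exactly the global minimizers. In the nondegenerate case the error tends to $\mathcal E(a,\beta)$. In the degenerate case $\sigma\to0$ while $b$ stays above a positive constant, so the error tends to $1-\rho$. This proves convergence and part 1 of Theorem 1.

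### 4. Reconstruction of the loss

For a strictly feasible profile, $x\mapsto a+x+\kappa\psi(x)$ is an increasing homeomorphism of $\mathbb R$. Thus (4) defines a convex $C^1$ loss. Take

$$
\theta=a/s,\qquad r=\eta=\sqrt{1-\theta^2},\qquad b=\beta,\qquad U=\kappa\psi(X),\qquad V=H+U.
$$

Equations (A4) hold with $\sigma=\gamma=1$, and give (A2). Since $\mathbb EV=a+\delta\beta+\kappa>0$, (A3) yields $\ell'(0)<0$.

The slopes of $\ell_0$ at $+\infty$ and $-\infty$ are, respectively,

$$
\kappa\big[(1-\rho)\sup\psi-\rho\inf\psi\big]\quad\text{and}\quad\kappa\big[(1-\rho)\inf\psi-\rho\sup\psi\big].
$$

The first is positive and the second negative, because $\rho\mathbb E_+\psi=(1-\rho)\mathbb E_-\psi$ and $\psi$ is nonconstant. So $\ell$ is admissible, and Section A.3 proves part 2.

### 5. Boundary profiles

As $\beta\to\infty$, the linear profile is strictly feasible and its error tends to $1-\rho$. For part 3, it therefore remains to approximate a feasible profile with $\kappa\operatorname{Lip}(\psi)=1$ by strictly feasible ones.

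For a nonconstant, nonincreasing, 1-Lipschitz function $h$, set $D_h=\mathbb E_-h-\mathbb E_+h$ and $W_h=\mathbb E\operatorname{Var}(h(X)\mid y)$. The unique profile of the form $c_0+c_1h$ has $c_1=2K/D_h$ and $M=(1-\delta^2)^{-1}+c_1^2W_h$. Since $\kappa^{-2}=\alpha(\alpha s^2+M)$, it satisfies

$$
(\kappa c_1)^{-2}=\alpha\Big[\Big(\alpha s^2+\frac1{1-\delta^2}\Big)\frac{D_h^2}{4K^2}+W_h\Big].
$$

Start from $h=\kappa\psi$, for which $\kappa c_1=1$. If $x+h(x)$ is nonconstant, replace $h$ by $h-t(x+h)$ with small $t>0$. This strictly increases $D_h$. It does not decrease $W_h$, because two nonincreasing functions have nonnegative covariance. If $x+h(x)$ is constant, then $D_h=2\beta$ and $W_h=1$, and we increase $\beta$ slightly instead.

In both cases $\kappa c_1<1$, so the first inequality of (3) becomes strict. The second persists by continuity, and the error changes arbitrarily little. ∎

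## Appendix B. Derivation of the optimal loss and of the cusp

### 1. Proof of Theorem 2

Bayes' rule gives $T(X)=\mathbb E[y\mid X]$. By (2), $\operatorname{Cov}(\psi,T)=\operatorname{Cov}(\psi,y)=-\delta$. The Cauchy–Schwarz inequality then gives

$$
M\ge1+\delta^2/\nu_\beta=M_\beta, \tag{B1}
$$

with equality for the profile $\psi=M_\beta-\delta T/\nu_\beta$. With Theorem 1, this proves the first inequality in (5).

The minimum in (5) is attained. Indeed, the function is continuous and tends to $1/2$ as $\beta\to0$. As $\beta\to\infty$, $a(M_\beta)$ has a positive limit, so

$$
\mathcal E-(1-\rho)=\rho Q(\beta+a)-(1-\rho)Q(\beta-a)
$$

tends to zero through negative values.

Since $|T|<1$ and $\mathbb ET=\delta$, we have $\nu_\beta<1-\delta^2$. Thus $M_\beta>1/(1-\delta^2)=1/(4\rho(1-\rho))>1$, which gives the two strict inequalities.

The profile attaining (B1) has

$$
\operatorname{Lip}(\psi)=\frac{\delta\beta}{\nu_\beta},\qquad\mathbb E|\psi'|=\frac{\delta\beta(1-\delta^2-\nu_\beta)}{\nu_\beta}.
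$$

So (6) says exactly that it is strictly feasible. By (4), the Moreau envelope of its loss has derivative $-\kappa\psi(h-a)$. Integrating gives the stated formula. ∎

### 2. Proof of Theorem 3

The expansion $T(x)=\delta+(1-\delta^2)\beta x+O(\beta^2x^2)$ gives

$$
M_\beta-1=(1+o(1))K^2/\beta^2\qquad(\beta\to0), \tag{B2}
$$

uniformly for $\delta$ bounded away from $1$. Write $a_1=a(1)$. As $M\to1$ and $\beta\to0$, Taylor's formula gives

$$
\mathcal E(a(M),\beta)-Q(a_1)=(1+o(1))\frac{a_1f(a_1)}2\Big[\frac{\Delta(M-1)}{\alpha+\Delta}+\beta^2\Big]+O(\delta\beta). \tag{B3}
$$

In particular, $\varepsilon_{\rm BO}=Q(a_1)+O(\delta^2)$.

The linear profile with $\beta^2=\delta\sqrt{\Delta/(\alpha+\Delta)}$ is strictly feasible for small $\delta$. Substituting (8) into (B3) gives the claimed expansion as an upper bound, attained by the square loss.

Now let $\beta$ be any minimizer in (5). Its error tends to $Q(a_1)$. The function $\mathcal E$ differs from its version at $\delta=0$ by at most $\delta/2$. On the compact set $[0,a_1]\times[0,\infty]$, that version is continuous and has the unique minimizer $(a_1,0)$. Hence $\beta\to0$ and $M_\beta\to1$.

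By (B2), the bracket in (B3) is asymptotic to

$$
\frac{\Delta\delta^2}{(\alpha+\Delta)\beta^2}+\beta^2\ \ge\ 2\delta\sqrt{\frac\Delta{\alpha+\Delta}}.
$$

This gives the matching lower bound. It also forces $\beta^2$ to be of order $\delta$. Then $\delta\beta/\nu_\beta\to0$, so (6) holds for small $\delta$. ∎

## Appendix C. Details of the low-noise proofs

### 1. Proof of Lemma 1

We use $Q(x)\sim f(x)/x$ as $x\to\infty$, together with

$$
s^2-a^2=\frac M{\alpha+\Delta M},\qquad\frac{a^2}{s^2}=\frac1{1+\Delta M/\alpha},\qquad\rho e^{-k}+(1-\rho)e^k=\frac{\cosh(k-L)}{\cosh L}.
$$

When $M/\alpha$ and $s\beta$ are bounded, these give

$$
\mathcal E(a,\beta)\sim Q(s)\,e^{M/(2\alpha)}\,\frac{\cosh(s\beta-L)}{\cosh L}.
$$

In particular $\varepsilon_{\rm BO}\sim Q(s)e^{1/(2\alpha)}/\cosh L$, and (ii) follows.

For (i), note that $(1-\rho)Q(a-\beta)\le\mathcal E(a,\beta)\le Q(a-\beta)$. Either hypothesis implies $(a-\beta)/s\to1$. Since $a\le s$, it follows that $a/s\to1$, $\beta/s\to0$ and $\Delta M/\alpha\to0$. The claim now follows from

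$$
\log\Gamma=\frac{s^2-(a-\beta)^2}2+O(1)=\frac M{2(\alpha+\Delta M)}+a\beta-\frac{\beta^2}2+O(1).\qquad∎
$$

### 2. Proof of Lemma 2

(i) Fix $\tau'>\tau$ and put $R=\tau's$. Let $\psi_R$ equal $\psi$ on $[-R,R]$ and be extended continuously by constants on either side. Monotonicity gives

$$
|\psi-\psi_R|\le|\psi-\psi(0)|\,\mathbf 1_{|x|>R},\qquad\psi(0)^2\min\{\mathbb P(X\le0),\mathbb P(X\ge0)\}\le M.
$$

By Cauchy–Schwarz, $\mathbb E_\pm|\psi-\psi_R|\le C\sqrt{M\,Q(R-\beta)}\to0$. So (7) yields

$$
\int_{-R}^R|\psi'|\,D\,dx=\mathbb E_-\psi_R-\mathbb E_+\psi_R=2K+o(1). \tag{C1}
$$

The density $p$ of $X$ and the kernel $D$ satisfy

$$
p(x)=f(x)e^{-\beta^2/2}(\cosh\beta x+\delta\sinh\beta x),\qquad D(x)=f(x)\int_{-\beta}^\beta e^{-xu-u^2/2}du\le f(x)\frac{2\sinh\beta x}x. \tag{C2}
$$

Let $Y(z)=z\chi(z)$, a positive continuous function on $\mathbb R$ with $Y(0)=K$. By (C2),

$$
\beta\,p(x)\ge e^{-\beta^2/2}\,Y(-\beta x)\,\frac{D(x)}{2K}.
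$$

Integrate this against $|\psi'|$ over $[-R,R]$. Using (C1) and the second inequality of (3), we get

$$
\frac{s^2\beta}a>\beta\,\mathbb E|\psi'|\ge(1+o(1))\min_{|z|\le\tau's\beta}Y(z).
$$

Let $s\to\infty$ and then $\tau'\downarrow\tau$. This gives $k\ge\min_{|z|\le\tau k}Y(z)$.

Since $Y(z)\ge K$ for $z\le0$, there is $t\in[0,\tau]$ with $k\ge Y(tk)$. If $tk=0$, then $k\ge K\ge K_\tau$. Otherwise $\chi(tk)\le1/t$, and (9) gives $k\ge K_t\ge K_\tau$.

(ii) Fix $\epsilon\in(0,1)$ and let $E=\{X<-(1-\epsilon)L/\beta\}$. We have $T\ge-1$ everywhere, and $T\ge c:=\tanh(\epsilon L)$ outside $E$. Since $\psi\ge0$, $\mathbb E\psi=1$ and $\mathbb E[\psi T]=0$,

$$
\frac c{1+c}\le\mathbb E[\psi\mathbf 1_E]\le\sqrt{M\,Q\big((1-\epsilon)L/\beta-\beta\big)}.
$$

Hence $\liminf2\beta^2\log M\ge(1-\epsilon)^2L^2$. Let $\epsilon\downarrow0$. ∎

### 3. Proof of Lemma 3

Let $h(x)=\min\{1,R^2(-R-x)_+\}$, and let $\psi=c_0+c_1h$ be determined by (2). Its slope is $-c_1R^2$ on $[-R-R^{-2},-R]$ and zero elsewhere. Uniformly on this interval, (C2) gives

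$$
p(x)\sim f(R)(\cosh z-\delta\sinh z),\qquad D(x)\sim\frac{2f(R)\sinh z}R.
$$

By (7), $c_1\sim KR/(f(R)\sinh z)$, and therefore $\mathbb E|\psi'|\sim R\chi(z)$. The Gaussian tail estimate gives

$$
\mathbb Eh(X)\sim\mathbb P(X\le-R)\sim\frac{f(R)(\cosh z-\delta\sinh z)}R.
$$

Thus $\min\psi=c_0=1-c_1\mathbb Eh\to1-\chi(z)$. Finally, $M\le1+c_1^2\,\mathbb Eh=O(c_1)$ and $\operatorname{Lip}(\psi)=c_1R^2$. ∎

### 4. Proof of Theorem 4

By Theorem 1, upper bounds follow from strictly feasible profiles. For lower bounds, we take feasible profiles whose error is $(1+o(1))\varepsilon^*$, and call them near-optimal.

(a) Let $N=(K^2s^2/\alpha)^{1/3}$, so that $N\to\infty$ and $N=O(s^{2/3})$. The linear profile with $\beta=N/s$ is eventually strictly feasible, and has $M/\alpha=N+O(1)$. By Lemma 1, it gives $\log\Gamma\sim3N/2$.

For a near-optimal profile, Lemma 1 then gives $s\beta=O(N)$, so $\beta\to0$. By (B1) and (B2),

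$$
\frac M{2\alpha}+s\beta\ge(1+o(1))\Big(\frac{N^3}{2(s\beta)^2}+s\beta\Big)\ge(1+o(1))\frac{3N}2.
$$

Lemma 1(i) turns this into the required lower bound.

(b) For fixed $k>K$, the linear profile with $\beta=k/s$ is eventually strictly feasible, and $M/\alpha\to K^2/(Ak^2)$. Lemma 1(ii) and continuity at $k=K$ give the upper bound.

For near-optimal profiles, $M/\alpha$ and $s\beta$ are then bounded by Lemma 1(i). Pass to a subsequence on which they converge to $j$ and $k$. Lemma 2(i), with $\tau=0$, gives $k\ge K$. Equations (B1) and (B2) give $j\ge K^2/(Ak^2)$. Lemma 1(ii) now gives the lower bound.

(c) If $\tau=0$, the same linear profiles have $M/\alpha\to0$, and letting $k\downarrow K$ gives the upper bound.

If $\tau>0$, fix $0<t<\min(\tau,1)$ and $k>K_t$. Apply Lemma 3 with $R=ts$ and $z=tk$. Then $s\beta=k$ and $M+\operatorname{Lip}(\psi)=o(\alpha)$. By (9),

$$
\Delta a\,\mathbb E|\psi'|\to t\chi(tk)<1.
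$$

The profile is eventually strictly feasible, and its ratio tends to $\cosh(k-L)$. Letting $k\downarrow K_t$ and $t\uparrow\min(\tau,1)$ gives the upper bound.

For $\tau\ge1$, the lower bound is just $\varepsilon^*\ge\varepsilon_{\rm BO}$. For $\tau<1$, near-optimal profiles have $M=O(\alpha)$ and bounded $s\beta$, by Lemma 1(i). By Lemma 2(i), every limit point of $s\beta$ is at least $K_\tau>L$. Lemma 1(ii) completes the proof. ∎

### 5. Proof of Theorem 5

For $z>L$, the ramps of Lemma 3 are eventually positive, by (9). Their losses (4) are then decreasing. Conversely, by Theorem 1, any nonincreasing admissible loss with error below $1-\rho$ has a profile with $\psi\ge0$. In this proof, near-optimal refers to such profiles with error $(1+o(1))\varepsilon^\downarrow$.

Suppose first that $\tau>0$. Take $z>L$ and $R=ts$, with $0<t<\min(\tau,1)$. As in the proof of Theorem 4(c), the ramp is eventually strictly feasible, now because $t\chi(z)<1$. Its ratio tends to $\cosh(z/t-L)$. Letting $z\downarrow L$ and $t\uparrow\min(\tau,1)$ gives the upper bound.

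The lower bound is trivial for $\tau\ge1$. For $\tau<1$, near-optimal profiles have $M=O(\alpha)$ and bounded $s\beta$. Lemma 2(ii) gives $\liminf s\beta\ge L/\tau$, and Lemma 1(ii) gives the lower bound.

Now suppose that $\tau=0$. Put

$$
\Lambda=\sqrt{2\log(\alpha s)},\qquad N=\frac{Ls}\Lambda=\frac L{\sqrt{\Delta\log(\alpha^2/\Delta)}}.
$$

Then $\Lambda\to\infty$, $\Lambda=o(s)$ and $N\to\infty$. For $\epsilon\in(0,1)$, use the ramp with $R=(1-\epsilon)\Lambda$ and $z=(1+\epsilon)L$. Since $\alpha=e^{\Lambda^2/2}/s$,

$$
\frac{M+\operatorname{Lip}(\psi)}\alpha=O\big(s\Lambda^3e^{-\epsilon\Lambda^2/2}\big)=o(N),\qquad\Delta a\,\mathbb E|\psi'|=O(\Lambda/s).
$$

As $\Delta a<1/s$ and $N=o(s)$, the ramp is eventually strictly feasible. It has $s\beta=N(1+\epsilon)/(1-\epsilon)$. Applying Lemma 1(i) and letting $\epsilon\downarrow0$ gives $\log(\varepsilon^\downarrow/\varepsilon_{\rm BO})\le(1+o(1))N$.

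For near-optimal profiles, Lemma 1(i) then gives $M/\alpha+s\beta=O(N)=o(s)$. Hence $\beta\to0$ and, eventually, $2\log M\le\Lambda^2$. Lemma 2(ii) yields $s\beta\ge(1-o(1))N$, and Lemma 1(i) gives the matching lower bound. ∎
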